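\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{A rigidity theorem for the Carath\'eodory number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

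\begin{abstract}
The Carath\'eodory number $\kappa(x)$ of a point $x$ in a regular convex cone $\K$ is the least number of elements of extreme rays that add up to $x$. Ito and Louren\c{c}o proved that $\kappa(x)\le\ell_\K-1$, where $\ell_\K$ is the length of the longest chain of faces. We show that $\ell_\K-1$ is in turn at most the optimal self-concordant barrier parameter $\vartheta(\K)$, and at most the degree $\delta(\K)$ of the algebraic boundary. We then determine the cones for which the resulting bounds on $\kappa$ are tight: $\kappa(x)=\vartheta(\K)$ at every interior point if and only if $\K$ is a rank-one generated hyperbolicity cone, and the same holds for $\delta(\K)$. No symmetry or algebraicity is assumed. For these cones the optimal barrier is unique up to an additive constant. Finally, we characterize symmetric cones by their face lattice and barrier parameter.
\end{abstract}

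\section{Introduction}
Let $\K\subseteq\R^n$ be a \emph{regular} cone, that is, a pointed closed convex cone with nonempty interior. For $x\in\K$, let $\kappa(x)$ be the least $k$ such that $x$ is a sum of $k$ elements of extreme rays, and let $\kappa(\K)$ be the maximum of $\kappa(x)$ over $\K$. Ito and Louren\c{c}o \cite{IL17} proved that $\kappa(\K)\le\ell_\K-1$, where $\ell_\K$ is the largest number of nonempty faces in a chain.

Part of their motivation was an older bound. Let $\vartheta(\K)$ be the infimum of the parameters of the self-concordant barriers for $\K$. G\"uler and Tun\c{c}el \cite{GT98} showed that $\kappa(\K)\le\vartheta(\K)$ when $\K$ is homogeneous. When $\K$ is symmetric, both bounds are attained at every interior point. This suggests the following question: \emph{how do the two bounds compare for an arbitrary cone, and which cones attain both throughout their interior?}

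We bring in a third quantity. Let $\delta(\K)$ be the least degree of a nonzero polynomial vanishing on the boundary of $\K$, with $\delta(\K)=\infty$ if there is none. In Section~\ref{sec:main} we prove that every regular cone satisfies
\begin{equation}\label{eq:main}
\kappa(\K)\le\ell_\K-1\le\min\{\vartheta(\K),\delta(\K)\}.
\end{equation}
The argument is short, and most of the article concerns the case of equality. A hyperbolicity cone is \emph{rank-one generated} (ROG) if its extreme rays have rank one with respect to a hyperbolic polynomial defining it \cite{IL23}. Our main result, Theorem~\ref{theo:main}, says that
\begin{equation}\label{eq:rigid}
\kappa(x)=\vartheta(\K)\ \text{ for all } x\in\inte\K
\quad\Longleftrightarrow\quad
\K \text{ is a ROG hyperbolicity cone},
\end{equation}
and that $\vartheta(\K)$ may be replaced by $\delta(\K)$. The left side of \eqref{eq:rigid} mentions no polynomial. We construct one from nearly optimal barriers in Section~\ref{sec:tight}, and we prove that it is hyperbolic in Section~\ref{sec:hyp}.

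The closest earlier results assume some structure from the start. For ROG spectrahedral cones, Hildebrand \cite{H16} showed that $\kappa(x)$ is the rank of $x$. For the hyperbolicity cone of a polynomial $p$, Saunderson \cite[Section~2.2.5]{S20} observed that $\ell_\K-1\le\deg p$, with equality in the ROG case. His argument and G\"uler's barrier \cite{G97} essentially give the easy implication $\Leftarrow$ in \eqref{eq:rigid}. Chua \cite{C25} recently characterized the \emph{homogeneous} cones whose Carath\'eodory number equals their rank, which for those cones is $\vartheta(\K)$. Outside that class, Tun\c{c}el and Xu \cite{TX01} showed that constancy of $\kappa$ on the interior does not imply homogeneity. Kummer and Sinn \cite{KS} proved hyperbolicity for secant varieties of certain real curves, whereas here nothing is assumed about the set of extreme rays. To our knowledge, the second inequality in \eqref{eq:main} and the implication $\Rightarrow$ in \eqref{eq:rigid} are new for general cones.

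In Section~\ref{sec:conc} we deduce that $\K$ is symmetric if and only if its face lattice is modular and $\vartheta(\K)=\ell_\K-1$. We also comment on homogeneous cones and on the copositive, completely positive and doubly nonnegative cones, see Table~\ref{table}.

\section{Preliminaries}\label{sec:prel}
Throughout, $\K\subseteq\R^n$ is a regular cone, $n\ge1$, and $E=E(\K)$ is the set of nonzero elements of its extreme rays. Note that $E$ spans $\R^n$. We write $\K^*$ for the dual cone and $\pm\K^*$ for $\K^*\cup-\K^*$. Closure, relative interior and relative boundary are denoted by $\cl$, $\ri$ and $\bd$. A nonzero face is regarded as a regular cone in its span. The smallest face containing $x$ is $\F(x)$. It has $x$ in its relative interior, and $\F(x+y)$ is the join $\F(x)\vee\F(y)$ in the lattice of nonempty faces.

\begin{theorem}[Theorem 4 in \cite{IL17}]\label{theo:IL}
For every $x\in\K$ we have $\kappa(x)\le\ell_{\F(x)}-1$.
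\end{theorem}

As in \cite{IL17}, we use Renegar's generalized eigenvalue function. For $d\in\K\setminus\{0\}$ and $x\in\inte\K$, let
$$\lambda^d(x)=\max\{t\mid x-td\in\K\}.$$
This is the only $t$ with $x-td\in\bd\K$. The function $\lambda^d$ is positive and concave, hence continuous, and $\lambda^d(x+td)=\lambda^d(x)+t$. For a function $g$, we write $g_u$ for its derivative in the direction $u$, and $g_{uv}$ for $(g_u)_v$.

A \emph{$\nu$-barrier} for $\K$ is a convex $C^3$ function $\Phi$ on $\inte\K$ that tends to $+\infty$ at $\bd\K$ and satisfies $|\Phi_{hhh}|\le2\Phi_{hh}^{3/2}$ and $\Phi_h^2\le\nu\Phi_{hh}$ for all $h$. We let $\vartheta(\K)$ be the infimum of the possible $\nu$. It is known that $\vartheta(\K)\le n$, see \cite{H14}.

\begin{lemma}\label{lem:barrier}
Let $\Phi$ be a $\nu$-barrier, $x\in\inte\K$ and $d\in\K\setminus\{0\}$. Then
$$-\ip{\nabla\Phi(x)}{x}\le\nu,\qquad -\Phi_d(x)\ge 1/\lambda^d(x).$$
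\end{lemma}
\begin{proof}
Let $\|h\|_x=\Phi_{hh}(x)^{1/2}$. By \cite[Sections 2.1 and 2.3]{NN94}, we have $\ip{\nabla\Phi(x)}{y-x}\le\nu$ for $y\in\K$, we have $x+h\in\inte\K$ whenever $\|h\|_x<1$, and $\|d\|_x\le-\Phi_d(x)$. Take $y=0$ and $h=-\lambda^d(x)d$.
\end{proof}

A real homogeneous polynomial $p$ is \emph{hyperbolic along $w$} if $p(w)>0$ and, for each $x\in\R^n$, all roots of $t\mapsto p(tw-x)$ are real. These roots are the \emph{eigenvalues} of $x$, and their product is $p(x)/p(w)$. The \emph{hyperbolicity cone} is the closure of the connected component of $\{p\ne0\}$ containing $w$. The \emph{rank} of $x$ is the degree of $t\mapsto p(w+tx)$. It does not change if $w$ is replaced by another interior point of the cone \cite[Proposition~22]{R06}. By \cite{G97}, $-\log p$ is a $(\deg p)$-barrier.

The following notion will serve as a bridge between the two sides of \eqref{eq:rigid}.

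\begin{definition}
A \emph{determinant} of $\K$ is a real homogeneous polynomial $p$ such that $p>0$ on $\inte\K$, $p=0$ on $\bd\K$, and $p_{dd}\equiv0$ for every $d\in E$.
\end{definition}

\begin{lemma}\label{lem:multi}
Let $g$ be a homogeneous polynomial of degree $k$, and let $d_1,\dots,d_k$ be vectors, possibly zero, with $g_{d_id_i}\equiv0$. Then $g(d_1+\dots+d_k)$ equals the constant $g_{d_1\cdots d_k}$.
\end{lemma}
\begin{proof}
The polynomial $g(\sum t_id_i)$ is homogeneous of degree $k$ and affine in each $t_i$, so it is a multiple of $t_1\cdots t_k$.
\end{proof}

\section{Main results and discussion}\label{sec:main}
Lower bounds on $\vartheta$ are classically obtained from sections that look like an orthant, see \cite[Proposition~2.3.6]{NN94}, \cite{GT98} and \cite[Theorem~4.3.1]{N04}. The next lemma shows that any chain of faces, exposed or not, supplies such a section approximately. We write $\mathbf e_i$ for the unit vectors of $\R^r$ and $\mathbf 1$ for their sum.

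\begin{lemma}\label{lem:orthant}
Let $r=\ell_\K-1$, $u\in\inte\K$ and $\epsilon>0$. There is a linear map $T_\epsilon:\R^r\to\R^n$ whose image contains $u$ and such that
$$T_\epsilon(\R^r_+)\subseteq\K,\qquad T_\epsilon\mathbf 1\in\inte\K,\qquad T_\epsilon(\mathbf 1-(1+\epsilon)\mathbf e_i)\notin\K\quad(i=1,\dots,r).$$
\end{lemma}
\begin{proof}
Take a chain of faces $\{0\}=\F_0\subsetneq\dots\subsetneq\F_r=\K$ and points $u_i\in\F_i\setminus\F_{i-1}$ with $u_r=u$. If each $y_i$ is a positive multiple of $u_i$, then
$$z_i=y_1+\dots+y_{i-1}-\epsilon y_i\notin\K.$$
Otherwise $z_i+\epsilon y_i\in\F_{i-1}$ would force $y_i\in\F_{i-1}$. Choose $y_1,\dots,y_r$ in this order so that $\|y_j\|<\operatorname{dist}(z_i,\K)/r$ whenever $i<j$. Then $z_i+\sum_{j>i}y_j\notin\K$, so we may set $T_\epsilon\mathbf e_i=y_i$.
\end{proof}

\begin{theorem}\label{theo:bounds}
Every regular cone satisfies $\ell_\K-1\le\vartheta(\K)$ and $\ell_\K-1\le\delta(\K)$.
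\end{theorem}
\begin{proof}
We keep the notation of Lemma~\ref{lem:orthant}. Let $\Phi$ be a $\nu$-barrier and $x=T_\epsilon\mathbf 1=\sum y_i$. Since $\lambda^{y_i}(x)<1+\epsilon$, Lemma~\ref{lem:barrier} gives
$$\nu\ge-\sum_{i=1}^r\Phi_{y_i}(x)\ge\frac{r}{1+\epsilon}.$$
Letting $\epsilon\to0$ proves the first inequality.

Now let $q\neq0$ be a polynomial vanishing on $\bd\K$, and choose $u\in\inte\K$ with $q(u)\ne0$. The polynomials $q\circ T_\epsilon$ are nonzero. After normalization, they converge along some sequence $\epsilon\to0$ to a polynomial $g\ne0$ with $\deg g\le\deg q$. Let $a\in[0,1]^r$ satisfy $a_i=0$. Then $T_\epsilon a\in\K$, while $T_\epsilon(a-\epsilon\mathbf e_i)\notin\K$ because $a-\epsilon\mathbf e_i\le\mathbf 1-(1+\epsilon)\mathbf e_i$. Thus $q\circ T_\epsilon$ has a zero within distance $\epsilon$ of $a$, and so $g(a)=0$. It follows that $t_1\cdots t_r$ divides $g$, whence $r\le\deg q$.
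\end{proof}

In particular, the G\"uler--Tun\c{c}el inequality holds without homogeneity, and facial reduction over a cone with a $\nu$-barrier takes at most $\nu$ reducing steps. There is also a consequence for lifts.

\begin{corollary}
Let $k\ge2$, and let $\K_1,\dots,\K_m$ be regular cones with $\min\{\vartheta(\K_i),\delta(\K_i)\}<k$ for each $i$. Then the cone of $k\times k$ positive semidefinite matrices is not a linear image of a linear section of $\K_1\times\dots\times\K_m$.
\end{corollary}
\begin{proof}
Theorem~\ref{theo:bounds} gives $\ell_{\K_i}\le k$. Under that hypothesis the conclusion is \cite[Example~1.3 and Theorem~1.4]{S20}.
\end{proof}

We can now state the main theorem. Its proof occupies the next two sections.

\begin{theorem}\label{theo:main}
For a regular cone $\K$, the following are equivalent.
\begin{enumerate}[$(i)$]
\item $\kappa(x)=\vartheta(\K)$ for every $x\in\inte\K$.
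\item $\kappa(x)=\delta(\K)$ for every $x\in\inte\K$.
\item $\K$ has a determinant.
\item $\K$ is a ROG hyperbolicity cone.
\end{enumerate}
In this case the determinant $p$ is unique up to a positive factor, it is hyperbolic, and
$$\deg p=\ell_\K-1=\vartheta(\K)=\delta(\K).$$
The only $\vartheta(\K)$-barriers are the functions $-\log p+c$ with $c\in\R$.
\end{theorem}

\section{Tightness of the bounds}\label{sec:tight}
We start with the bound of Ito and Louren\c{c}o, whose tightness on the whole interior depends only on the face lattice. A lattice is \emph{semimodular} if $a\vee b$ covers $b$ whenever $a$ covers $a\wedge b$. Every face is a join of extreme rays, so for the face lattice this is equivalent to requiring that $\G\vee\F(d)$ covers $\G$ for every face $\G$ and every $d\in E\setminus\G$.

\begin{proposition}\label{prop:semi}
The following are equivalent.
\begin{enumerate}[$(i)$]
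\item $\kappa(x)=\ell_\K-1$ for every $x\in\inte\K$.
\item $\kappa(x)=\ell_{\F(x)}-1$ for every $x\in\K$.
\item The face lattice of $\K$ is semimodular.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)\Rightarrow(ii)$ Add elements of $E$ to $x$ one at a time, each outside the minimal face of the current sum, until an interior point is reached. If this takes $k$ steps, then $\ell_{\F(x)}+k\le\ell_\K\le\kappa(x)+k+1$. Now use Theorem~\ref{theo:IL}.

$(ii)\Rightarrow(iii)$ For $d\in E$ we have $\ell_{\F(x+d)}=\kappa(x+d)+1\le\ell_{\F(x)}+1$. Hence no face lies strictly between $\F(x)$ and $\F(x+d)$.

$(iii)\Rightarrow(i)$ If $d_1+\dots+d_k\in\inte\K$ with $d_i\in E$, the minimal faces of the partial sums, together with $\{0\}$, form a maximal chain with at most $k+1$ members. All maximal chains in a semimodular lattice of finite length have the same length \cite{B67}, so $k\ge\ell_\K-1$.
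\end{proof}

For such cones, a shortest decomposition can begin with any extreme ray.

\begin{lemma}\label{lem:dec}
Suppose that $\kappa(x)=r=\ell_\K-1$ on $\inte\K$. Given $x\in\inte\K$ and $d\in E$, we can write
$$x=d_1+\dots+d_r,\qquad d_i\in E,\qquad d_1=\lambda^d(x)d.$$
Moreover, $\sum t_id_i\in\bd\K$ for all $t\in\bd\R^r_+$, and $\lambda^{d_i}(x)=1$ for all $i$.
\end{lemma}
\begin{proof}
By Theorem~\ref{theo:IL}, the boundary point $x-\lambda^d(x)d$ is a sum of at most $r-1$ elements of $E$. Fewer is impossible since $\kappa(x)=r$. The last assertions hold because a sum of fewer than $r$ elements of $E$ is never an interior point.
\end{proof}

\begin{proposition}\label{prop:det}
If $(i)$ or $(ii)$ of Theorem~\ref{theo:main} holds, then $\K$ has a determinant.
\end{proposition}
\begin{proof}
In both cases, \eqref{eq:main} shows that the constant value of $\kappa$ on $\inte\K$ is $r=\ell_\K-1$. For $x\in\inte\K$ and $d\in E$, let $d_1,\dots,d_r$ be as in Lemma~\ref{lem:dec}.

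Suppose that $\vartheta(\K)=r$. If $\Phi$ is a $\nu$-barrier, then by Lemma~\ref{lem:barrier} the $r$ numbers $-\Phi_{d_i}(x)$ are at least one and have sum at most $\nu$. Looking at the first of them, we obtain
\begin{equation}\label{eq:pinch}
1\le-\lambda^d(x)\,\Phi_d(x)\le1+\nu-r\qquad(x\in\inte\K,\ d\in E).
\end{equation}
Fix $w\in\inte\K$ and take a sequence of barriers that vanish at $w$ and whose parameters tend to $r$. Since $E$ contains a basis, \eqref{eq:pinch} shows that their gradients converge uniformly on compact subsets of $\inte\K$. So the barriers converge to a $C^1$ function $\Psi$ with $\Psi_d=-1/\lambda^d$ for all $d\in E$. Put $p=\exp(-\Psi)$. Integrating along $d$ gives
\begin{equation}\label{eq:affine}
p(x+td)=p(x)\bigl(1+t/\lambda^d(x)\bigr)\qquad(t>-\lambda^d(x)).
\end{equation}
In coordinates given by a basis contained in $E$, the function $p$ is therefore affine in each variable, so it is a polynomial on every box inside $\inte\K$. As $\inte\K$ is connected, $p$ is the restriction of a single polynomial, and $p_{dd}\equiv0$ for $d\in E$. Also
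$$\ip{\nabla p(x)}{x}=\sum_{i=1}^r p_{d_i}(x)=r\,p(x),$$
so $p$ is homogeneous of degree $r$. Finally, let $y\in\bd\K$, so that $\lambda^w(y+tw)=t$ for $t>0$. Passing to the limit in Lemma~\ref{lem:barrier} yields $\frac{d}{dt}\log p(y+tw)\ge1/t$. Hence $0<p(y+tw)\le t\,p(y+w)$ for $0<t\le1$, and $p(y)=0$.

Suppose instead that $\delta(\K)=r$, and let $p$ be a polynomial of degree $r$ vanishing on $\bd\K$. Its homogeneous components also vanish there, so $p$ is homogeneous. By Lemma~\ref{lem:dec}, $p(\sum t_id_i)$ is divisible by $t_1\cdots t_r$ and thus equals $p(x)t_1\cdots t_r$. This gives \eqref{eq:affine} again. If $p$ vanished at an interior point, then \eqref{eq:affine}, applied successively along a basis contained in $E$, would make it vanish on an open set. Therefore $p$ or $-p$ is a determinant.
\end{proof}

The next example shows that neither the quantifier nor the constant in item $(i)$ of Theorem~\ref{theo:main} can be relaxed.

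\begin{example}
Let $\K\subseteq\R^n$ be polyhedral with $m>n$ facets. Outside finitely many hyperplanes we have $\kappa(x)=n$, so $\kappa(x)=\vartheta(\K)=n$ on a dense open subset of $\K$. Yet $\delta(\K)=m$, so $\K$ is not a ROG hyperbolicity cone.

If $\K$ is strictly convex and $n\ge2$, then $\kappa(x)=\ell_\K-1=2$ at every interior point. A determinant must then be quadratic, so one exists only when $\K$ is linearly isomorphic to a second order cone. Here Theorem~\ref{theo:main} reduces to the familiar fact that only these cones have $\vartheta(\K)=2$.
\end{example}

\section{The hyperbolicity cone case}\label{sec:hyp}
In this section $p$ is a determinant of $\K$ of degree $r$, and we prove that $p$ is hyperbolic. The difficulty is that the hypothesis describes only the zeros of $p$ on $\bd\K$, whereas hyperbolicity concerns all its real zeros. We will find an algebraic property of the Hessians of $p$ along $\bd\K$ and carry it to the other real zeros through the complex hypersurface
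$$H=\{x\in\C^n\mid p(x)=0\}.$$

\subsection{Preliminaries}
We extend $\ip{\cdot}{\cdot}$ bilinearly to $\C^n$ and use the following standard facts \cite{BCR98,Ha92}. A semialgebraic set has the same dimension as its closure and as its complex Zariski closure. A set defined over $\C$ by polynomial equations, Boolean operations and quantifiers is constructible. In a constructible family, the parameters whose fiber has dimension at most $k$ form a constructible set. A Zariski dense constructible subset of an algebraic set contains a dense Zariski open subset.

Since $\inte\K$ is a connected component of $\{p\ne0\}$, the cone $\K$, its faces and $E$ are semialgebraic.

\begin{theorem}[Theorem 5.6 in \cite{Br07}]\label{theo:branden}
Let $g\ne0$ be a real polynomial in $m$ variables that is affine in each variable. Then $g$ has no zero with all coordinates in the open upper half-plane if and only if $\partial_ig\,\partial_jg-g\,\partial_i\partial_jg\ge0$ on $\R^m$ for all $i,j$.
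\end{theorem}

\begin{lemma}\label{lem:minimal}
Let $\G\subseteq\R^l$ be a semialgebraic regular cone, and let $f$ be a real polynomial of degree $\delta(\G)$ vanishing on $\bd\G$. Then $f$ is squarefree and $\bd\G$ is Zariski dense in the complex zero set of $f$.
\end{lemma}
\begin{proof}
The set $\bd\G$ has dimension $l-1$ near each of its points, so its Zariski closure has pure dimension $l-1$. The ideal of this closure is generated by one real squarefree polynomial. That polynomial divides $f$, and by minimality the quotient is constant.
\end{proof}

\begin{lemma}\label{lem:basic}
The following assertions hold.
\begin{enumerate}[$(i)$]
\item $\kappa(x)=\ell_\K-1=\delta(\K)=r$ for $x\in\inte\K$. In particular, $p$ is squarefree and $\bd\K$ is Zariski dense in $H$.
\item For $u_1,\dots,u_k\in\K$ we have $p_{u_1\cdots u_k}\ge0$ on $\K$. For $u\in\K\setminus\{0\}$ we have $p_u>0$ on $\inte\K$.
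\item Let $x\in\bd\K$ and $\nabla p(x)\ne0$. Then $\K$ coincides with $\{p\ge0\}$ near $x$, and $\nabla p(y)\in\R_+\nabla p(x)$ for all $y\in\F(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ By Lemma~\ref{lem:multi}, $p$ vanishes at sums of fewer than $r$ elements of $E$. Hence $r\le\kappa(x)\le\ell_\K-1\le\delta(\K)\le r$, and Lemma~\ref{lem:minimal} applies.

$(ii)$ For $d_i\in E$ we have $p_{d_1\cdots d_r}=p(\sum d_i)\ge0$. The first claim follows by multilinearity, since $(r-k)!\,p_{u_1\cdots u_k}(x)=p_{u_1\cdots u_kx\cdots x}$ for $k\le r$. In particular, on $\K$ the polynomial $p_u$ is nonnegative and nondecreasing along directions in $\K$. If it vanished at $w\in\inte\K$, it would vanish on $\K\cap(w-\K)$ and hence identically. This is impossible, because $p(w-\lambda^u(w)u)=0<p(w)$.

$(iii)$ In a suitable neighborhood of $x$, the set $\{p>0\}$ is connected and dense in $\{p\ge0\}$. It meets $\inte\K$ and misses $\bd\K$, which proves the first claim. Consequently, every element of $\K^*$ orthogonal to $x$ lies in $\R_+\nabla p(x)$. If $y\in\ri\F(x)$, then $\nabla p(y)\in\K^*$ by $(ii)$, and $\ip{\nabla p(y)}{y}=rp(y)=0$. So $\nabla p(y)$ is orthogonal to $\F(x)$, which contains $x$. The remaining $y\in\F(x)$ are handled by continuity.
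\end{proof}

The next lemma permits induction on $r$. It is a convex counterpart of the tangential projections used for secant varieties of minimal degree by Ciliberto and Russo \cite{CR06}.

\begin{lemma}\label{lem:contract}
Let $r\ge2$, and let $e\in\K\setminus\{0\}$ satisfy $p_{ee}\equiv0$. There is a surjective linear map $\pi$ such that $\cl\pi(\K)$ is a regular cone with a determinant $q$ satisfying $p_e=q\circ\pi$. Moreover, $E(\cl\pi(\K))\subseteq\cl\pi(E)$.
\end{lemma}
\begin{proof}
Let $\K'=\cl(\K+\R e)$, whose interior is $\inte\K+\R e$. Since $p_e$ is constant along $e$, Lemma~\ref{lem:basic} shows that $p_e>0$ on $\inte\K'$, and that $p_{eu}\ge0$ on $\K'$ for all $u\in\K'$. Thus $p_e$ is constant along $N=\K'\cap-\K'$. Let $\pi$ be the quotient map by $N$ and write $p_e=q\circ\pi$. The cone $\pi(\K')=\cl\pi(\K)$ is regular, and $q>0$ on its interior.

For $z$ with $p_e(z)>0$, let $\tau(z)=-p(z)/p_e(z)$ be the only root of $t\mapsto p(z+te)$. If $z\in\inte\K'$, the line $z+\R e$ meets $\inte\K$, so $z+te\in\K$ for all $t\ge\tau(z)$. By continuity the same holds for every $z\in\K'$ with $p_e(z)>0$. For such $z$ and $t>\tau(z)$ we have $p(z+te)>0$, so $z+te\in\inte\K$ and $z\in\inte\K'$. Therefore $p_e=0$ on $\bd\K'$.

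Finally, $\cl\pi(E)$ is a closed cone, not necessarily convex, inside the pointed cone $\cl\pi(\K)$. Its convex hull is thus closed, and it contains $\pi(\K)$. So $\cl\pi(E)$ generates $\cl\pi(\K)$ and contains its extreme rays. By continuity, $q_{vv}\equiv0$ for all $v\in\cl\pi(E)$.
\end{proof}

\subsection{The Hessian at singular points}
Let $X\subseteq\C^n$ be the Zariski closure of $E$. We call a complex symmetric matrix $Q$ \emph{full} if
$$\dim Q(X)\ge\rank Q-1.$$
This is a constructible condition on $Q$. When $Q$ is real, $\dim Q(X)$ is the dimension of the semialgebraic set $Q(E)$.

\begin{lemma}\label{lem:full}
If $r\ge2$ and $y$ is a sum of at most $r-2$ elements of $E$, then $\nabla p(y)=0$ and $\nabla^2p(y)$ is full.
\end{lemma}
\begin{proof}
Write $y=d_1+\dots+d_{r-2}$ with $d_i\in E\cup\{0\}$. Lemma~\ref{lem:multi}, applied to the first and second derivatives of $p$, shows that $\nabla p(y)=0$ and that $Q=\nabla^2p(y)$ is the Hessian of $p_{d_1\cdots d_{r-2}}$. We may assume that $Q\ne0$. Applying Lemma~\ref{lem:contract} $r-2$ times, we get $p_{d_1\cdots d_{r-2}}=q\circ\pi$, where $\pi:\R^n\to\R^m$ is surjective, $q$ is a quadratic determinant of a regular cone $\G$, and $E(\G)\subseteq\cl\pi(E)$.

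Since $\ell_\G=3$, every nonzero boundary point of $\G$ lies in $E(\G)$, so $\dim\pi(E)\ge m-1$. The Hessian $\tilde Q$ of $q$ is nonsingular, because $\G$ contains no line. As $Q=\pi^\top\tilde Q\pi$, we conclude that $\rank Q=m$ and $\dim Q(E)\ge m-1$.
\end{proof}

\begin{lemma}\label{lem:quadric}
Let $Q$ be real and full. Suppose that $\ip{Qe}{e}=0$ and $Qe\in\pm\K^*$ for all $e\in E$. Then $Qv\in\pm\K^*$ for every $v\in\R^n$ with $\ip{Qv}{v}=0$.
\end{lemma}
\begin{proof}
We may assume that $m=\rank Q>0$. Let $b$ be the nondegenerate form induced by $Q$ on $W=\R^n/\ker Q$, let $\Gamma=\{v\in W\mid b(v,v)=0\}$, and let $E'\subseteq\Gamma$ be the image of $E$. Then $E'$ spans $W$, so $m\ge2$, and $\dim E'\ge m-1$. Call $v\in W$ \emph{one-signed} if $b(v,\cdot)$ does not take both positive and negative values on $E'$. Every element of $E'$ is one-signed, and we must prove the same for $\Gamma$.

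If $m=2$, then $\Gamma$ consists of two lines, each spanned by an element of $E'$, and we are done. Let $m\ge3$. The set $\Gamma\setminus\{0\}$ is a manifold of dimension $m-1$, so $E'$ contains a neighborhood in $\Gamma$ of some point $e\ne0$. Choose $e^*\in\Gamma$ with $b(e,e^*)=1$, and let $M$ be the $b$-orthogonal complement of $\{e,e^*\}$. For small $u\in M$, the point $e+u-\frac12b(u,u)e^*$ lies in $\Gamma$, hence in $E'$, and $b(e,\cdot)$ has the value $-\frac12b(u,u)$ there. Since $e$ is one-signed, $b$ is semidefinite on $M$, and therefore definite on $M$. Replacing $b$ by $-b$ if necessary, we may assume that $b$ has signature $(1,m-1)$.

Now $\Gamma\setminus\{0\}$ has two nappes. For linearly independent $a,a'\in\Gamma$, the number $b(a,a')$ is positive if they lie on the same nappe and negative otherwise. If $E'$ had points $a,a'$ on different nappes, an element of $E'$ outside $\spn\{a,a'\}$ would not be one-signed. So $E'\setminus\{0\}$ lies on one nappe, and then every $v\in\Gamma$ is one-signed.
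\end{proof}

For the rest of this subsection let $r\ge3$. For $x\in H$ with $\nabla p(x)\neq0$, define
$$L(x)=\{v\in\C^n\mid\nabla^2p(x)v\in\C\nabla p(x)\}.$$
Let $H_0$ be the set of those $x$ at which $\dim L(x)$ takes its minimum over the smooth points of $H$ in the irreducible component through $x$. As $p$ is squarefree, $H_0$ is a dense Zariski open subset of $H$. The following is the classical linearity of the fibers of the Gauss map, see \cite{FP01}. A proof is recalled in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $x\in H_0$ and $s=\nabla p(x)$. Then $x\in L(x)\subseteq s^\perp$, and there is a homogeneous polynomial $f$ of degree $r-1$ on $L(x)$ such that
\begin{equation}\label{eq:gauss}
\nabla p(y)=f(y)s,\qquad\nabla^2p(y)v=f_v(y)s\qquad(y,v\in L(x)).
\end{equation}
\end{lemma}

For $x\in H_0$, let $B(x)$ be the set of $y\in L(x)$ such that $\nabla p(y)=0$ and $\nabla^2p(y)$ either annihilates $L(x)$ or is not full. These are the singular points of $L(x)$ at which Lemma~\ref{lem:quadric} will be of no use.

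\begin{proposition}\label{prop:transfer}
There is a dense Zariski open subset $U$ of $H_0$ such that $\dim B(x)\le\dim L(x)-2$ for all $x\in U$.
\end{proposition}
\begin{proof}
The sets $L(x)$ and $B(x)$ form constructible families, so the inequality defines a constructible subset of $H_0$. Since $H_0\cap\bd\K$ is Zariski dense in $H$, it suffices to prove the inequality for $x\in H_0\cap\bd\K$. Let $\G=\F(x)$ and $l=\dim L(x)$, and let $s,f$ be as in Lemma~\ref{lem:gauss}. As $x$ is real, $L(x)$ is the complexification of $L_\R=L(x)\cap\R^n$, and $f$ is real on $L_\R$.

We claim that $L_\R=\spn\G$. By Euler's identity and Lemma~\ref{lem:gauss}, $p$ vanishes on $L_\R$. By item $(iii)$ of Lemma~\ref{lem:basic}, a ball around $x$ in $L_\R$ is then contained in $\K$, and hence in the face $\G$. Conversely, the same item shows that $\nabla p$ maps $\G$ into $\R s$. Differentiating at $x\in\ri\G$ gives $\spn\G\subseteq L_\R$.

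If $y\in\bd\G$, then $\F(y)\subsetneq\G\subsetneq\K$, so $\kappa(y)\le r-2$ by Theorem~\ref{theo:IL}. By Lemma~\ref{lem:full}, $f(y)=0$ and $\nabla^2p(y)$ is full. Since $s\ne0$, the same lemma gives $\kappa(x)\ge r-1$. Applying \eqref{eq:main} to $\G$, we obtain
$$r-1\le\kappa(x)\le\ell_\G-1\le\delta(\G)\le\deg f=r-1.$$
By Lemma~\ref{lem:minimal}, $f$ is squarefree and $\bd\G$ is Zariski dense in $Z=\{y\in L(x)\mid f(y)=0\}$, which contains $B(x)$.

The points of $Z$ with full Hessian thus form a Zariski dense constructible subset, whose complement in $Z$ has dimension at most $l-2$. By \eqref{eq:gauss}, the points of $Z$ whose Hessian annihilates $L(x)$ are those where all derivatives $f_v$ vanish. They also form a set of dimension at most $l-2$, because $f$ is squarefree.
\end{proof}

\subsection{Determinants are hyperbolic}
\begin{theorem}\label{theo:hyp}
Let $p$ be a determinant of a regular cone $\K$. Then
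\begin{enumerate}[$(i)$]
\item $\nabla p(x)\in\pm\K^*$ for every real zero $x$ of $p$,
\item $p$ is hyperbolic along every $w\in\inte\K$, and its hyperbolicity cone is $\K$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that $(i)$ implies $(ii)$. For $d,e\in E$, the polynomial $\Delta=p_dp_e-p\,p_{de}$ is constant along $d$, since $p_{dd}\equiv0$. If $x\in\R^n$ and $p_d(x)\ne0$, the line $x+\R d$ contains a zero $x'$ of $p$, and $(i)$ gives
$$\Delta(x)=\Delta(x')=p_d(x')p_e(x')\ge0.$$
Such $x$ are dense, so $\Delta\ge0$ on $\R^n$. Write $w=d_1+\dots+d_m$, where the $d_i\in E$ span $\R^n$. Then Theorem~\ref{theo:branden} applies to $g(t)=p(\sum t_id_i)$. For $x=\sum c_id_i$ with real $c_i$, it shows that $p(\tau w-x)=g(\tau-c_1,\dots,\tau-c_m)$ is nonzero when $\operatorname{Im}\tau>0$. So $p$ is hyperbolic along $w$. Its cone is $\K$, because $\inte\K$ is a component of $\{p\ne0\}$.

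We now prove $(i)$ by induction on $r=\deg p$. For $r=1$ it follows from Lemma~\ref{lem:basic}. For $r=2$, the constant Hessian is full by Lemma~\ref{lem:full}, and Lemma~\ref{lem:quadric} applies to it. Let $r\ge3$ and fix $w\in\inte\K$. By Lemma~\ref{lem:contract} and the induction hypothesis, for each $e\in E$,
\begin{equation}\label{eq:ind}
p_e\text{ is hyperbolic along }w,\quad\text{and}\quad\nabla p_e(y)\in\pm\K^*\text{ at every real zero }y\text{ of }p_e.
\end{equation}

Let $U$ be as in Proposition~\ref{prop:transfer}. The real zeros of $p$ with nonzero gradient form a manifold of dimension $n-1$, while $\dim(H\setminus U)\le n-2$. By continuity, it is enough to consider $x\in U\cap\R^n$. Let $s,f$ be as in Lemma~\ref{lem:gauss}, and put $L_\R=L(x)\cap\R^n$, $l=\dim L_\R$ and $Z_\R=\{y\in L_\R\mid f(y)=0\}$. Since $f(x)=1$, there are two cases.

\smallskip
\noindent\fbox{$\dim Z_\R=l-1$}
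By Proposition~\ref{prop:transfer}, there is $y\in Z_\R\setminus B(x)$. Then $\nabla p(y)=0$, the real matrix $Q=\nabla^2p(y)$ is full, and $Qv\ne0$ for some $v\in L_\R$. By \eqref{eq:gauss} we can scale $v$ so that $Qv=s$, and then $\ip{Qv}{v}=\ip{s}{v}=0$. For $e\in E$ we have $\ip{Qe}{e}=p_{ee}(y)=0$. Also $p_e(y)=0$, so $Qe=\nabla p_e(y)\in\pm\K^*$ by \eqref{eq:ind}. Lemma~\ref{lem:quadric} gives $s\in\pm\K^*$.

\smallskip
\noindent\fbox{$\dim Z_\R\le l-2$}
Here $L_\R\setminus Z_\R$ is connected, so it contains a path from $x$ to $-x$. Let $e\in E$ satisfy $\ip{s}{e}\ne0$. By \eqref{eq:gauss}, $p_e(y)=f(y)\ip{s}{e}$ is nonzero along the path. The $r-1$ eigenvalues of $y$ with respect to $p_e$ and $w$ are real by \eqref{eq:ind}, they vary continuously, and none of them vanishes on the path. Hence $x$ and $-x$ have equally many negative eigenvalues. It follows that $r-1$ is even and that exactly $(r-1)/2$ eigenvalues of $x$ are negative. Therefore $\ip{s}{e}=p_e(x)$ has sign $(-1)^{(r-1)/2}$. This sign does not depend on $e$, so $s\in\pm\K^*$.
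\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Proposition~\ref{prop:det}, each of $(i)$ and $(ii)$ implies $(iii)$. If $p$ is a determinant, then $\K$ is its hyperbolicity cone by Theorem~\ref{theo:hyp}. Each $d\in E$ has rank one, since $p_{dd}\equiv0$ and $p_d>0$ on $\inte\K$. Thus $(iii)$ implies $(iv)$.

Suppose that $\K$ is ROG with respect to $p$. For $d\in E$ and $x\in\inte\K$, the polynomial $t\mapsto p(x+td)$ has degree one, so $p$ is a determinant. Lemma~\ref{lem:basic} gives $\kappa(x)=\ell_\K-1=\delta(\K)=\deg p$. As $-\log p$ is a $(\deg p)$-barrier, Theorem~\ref{theo:bounds} gives $\vartheta(\K)=\deg p$. This proves $(i)$ and $(ii)$.

Lastly, any determinant is affine along $d\in E$ and vanishes at $x-\lambda^d(x)d$, so $(-\log p)_d=-1/\lambda^d$. By \eqref{eq:pinch}, any $\vartheta(\K)$-barrier has the same derivatives. Since $E$ spans $\R^n$, both uniqueness assertions follow.
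\end{proof}

\section{Comments on some other classes of cones}\label{sec:conc}
Combining Theorem~\ref{theo:main} with Proposition~\ref{prop:semi} gives the following reformulation.

\begin{corollary}\label{cor:semi}
A regular cone $\K$ is a ROG hyperbolicity cone if and only if its face lattice is semimodular and $\vartheta(\K)=\ell_\K-1$.
\end{corollary}

Cones with \emph{modular} face lattices were studied in \cite{Ba81,LNT12}. Modularity alone does not imply symmetry, as strictly convex cones show, but it does so once the barrier parameter is as small as Theorem~\ref{theo:bounds} allows. The use of Hessians to produce automorphisms, in the last step below, is an idea found in \cite{T98}.

\begin{corollary}
A regular cone $\K$ is symmetric, that is, homogeneous and self-dual for some inner product, if and only if its face lattice is modular and $\vartheta(\K)=\ell_\K-1$.
\end{corollary}
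\begin{proof}
$(\Rightarrow)$ Symmetric cones are ROG hyperbolicity cones \cite[Proposition~3.8]{IL23}, so Corollary~\ref{cor:semi} applies. They are self-dual and facially exposed \cite{IL17}, so $\G\mapsto\K\cap\G^\perp$ is an order-reversing bijection of the face lattice. A lattice of finite length that is semimodular together with its dual is modular \cite{B67}.

$(\Leftarrow)$ By Corollary~\ref{cor:semi}, $\K$ has a determinant $p$, of degree $r$ say. For $w\in\inte\K$, let $A(w)$ be the Hessian of the barrier $-\log p$ at $w$, which is positive definite since $\K$ is pointed. If $d\in E$ is scaled so that $w-d\in\bd\K$, then $p_d(w)=p(w)$ and
\begin{equation}\label{eq:hess}
A(w)d=\frac{\nabla p(w)-\nabla p_d(w)}{p(w)}=\frac{\nabla p(w-d)}{p(w)}\in\K^*.
\end{equation}
Thus $A(w)\K\subseteq\K^*$.

Let $x\in\bd\K$ satisfy $\nabla p(x)\ne0$ and put $\G=\F(x)$. By Lemma~\ref{lem:full} and Theorem~\ref{theo:IL}, $\ell_\G-1\ge r-1$. Let $g$ maximize an element of $\inte\K^*$ over the compact set $\G\cap(w-\K)$, and put $d=w-g\neq0$. Maximality gives $\F(d)\cap\G=\{0\}$. In a modular lattice, the heights of two elements add up to the heights of their meet and join, so $(\ell_{\F(d)}-1)+(\ell_\G-1)\le r$. Hence $d\in E$. By \eqref{eq:hess} and item $(iii)$ of Lemma~\ref{lem:basic}, $A(w)d$ is a positive multiple of $\nabla p(x)$. So $A(w)\K$ contains $\nabla p(x)$ for every $x\in\bd\K$.

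Given $z\notin\K$, the points $x\in\bd\K$ such that $x+\epsilon(x-z)\in\inte\K$ for some $\epsilon>0$ form a nonempty open subset of $\bd\K$. As $p$ is squarefree, one of them has $\nabla p(x)\ne0$, and then $\ip{\nabla p(x)}{z}<0$. Thus $(A(w)\K)^*\subseteq\K$. We conclude that $A(w)\K=\K^*$, so $\K$ is self-dual for the inner product defined by $A(w)$.

For all $u,w\in\inte\K$, the map $A(w)^{-1}A(u)$ is now an automorphism of $\K$. The third derivative of $-\log p$ is symmetric and $A$ is homogeneous of degree $-2$, so the derivative of $u\mapsto A(w)^{-1}A(u)w$ at $u=w$ is $-2I$. Hence every orbit of the automorphism group in $\inte\K$ is open. By connectedness, there is only one orbit.
\end{proof}

If $\K$ is homogeneous of rank $r$, then $\vartheta(\K)=r=\ell_\K-1$ by \cite{GT98,C25}, and $\kappa$ is constant on $\inte\K$. By Theorem~\ref{theo:main}, this constant equals $r$ exactly when $\K$ is a ROG hyperbolicity cone. This gives a description of the cones studied in \cite{C25} that does not use their algebraic structure theory.

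We end with the $n\times n$ copositive, completely positive and doubly nonnegative cones, which were discussed in \cite{IL17}. Each has $\ell_\K-1=n(n+1)/2$, see Nishijima \cite{Ni24}. For the Carath\'eodory number this yields only the trivial bound. Read through Theorem~\ref{theo:bounds}, however, it shows that $\vartheta(\K)=n(n+1)/2$. In particular, the usual barrier $-\log\det Y-\sum_{i<j}\log Y_{ij}$ for the doubly nonnegative cone is optimal.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
$\K$ & $\kappa$ on $\inte\K$ & $\ell_\K-1$ & $\vartheta(\K)$ & $\delta(\K)$\\ \hline
ROG hyperbolicity cone of degree $r$ & $r$ & $r$ & $r$ & $r$\\
polyhedral in $\R^n$ with $m>n$ facets & $n$ generically & $n$ & $n$ & $m$\\
strictly convex, not second order & $2$ & $2$ & $>2$ & $>2$\\
homogeneous of rank $r$, not ROG & $<r$ & $r$ & $r$ & $\ge r$\\
the three matrix cones, $N=n(n+1)/2$ & $\le N$ & $N$ & $N$ & $\ge N$
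\end{tabular}
\caption{The quantities in \eqref{eq:main} for several families of cones}\label{table}
\end{table}

\appendix
\section{Proof of Lemma \ref{lem:gauss}}\label{app}
Euler's identity gives $\ip{s}{x}=0$ and $\nabla^2p(x)x=(r-1)s$, so $x\in L(x)$. For $v\in L(x)$ we have $(r-1)\ip{s}{v}=\ip{x}{\nabla^2p(x)v}=0$. Thus $L(x)\subseteq s^\perp=T_xH$.

Choose $a$ with $\ip{a}{s}=1$, and let $\gamma(y)=\nabla p(y)/\ip{a}{\nabla p(y)}$ for $y$ in a small neighborhood of $x$ in $H_0$. The kernel of $d\gamma(y)$ on $T_yH$ is $L(y)$, which has constant dimension $l$. By the constant rank theorem, for a suitable neighborhood the image of $\gamma$ is a complex manifold $Y$ of dimension $n-1-l$, and $M=\gamma^{-1}(s)$ is a manifold of dimension $l$ with tangent space $L(x)$ at $x$.

Differentiating $\ip{\gamma(y)}{y}=0$ along $v\in T_yH$ gives $\ip{d\gamma(y)v}{y}=-\ip{\gamma(y)}{v}=0$. Hence $M\subseteq(\C s+T_sY)^\perp$. Since $T_sY\subseteq a^\perp$ and $s\notin a^\perp$, this subspace has dimension $l$. So $M$ is open in it, and the subspace is $L(x)$. The polynomial map $\nabla p$ therefore takes values in $\C s$ on an open subset of $L(x)$, and hence on all of $L(x)$. This is the first identity in \eqref{eq:gauss}, with $f(y)=\ip{a}{\nabla p(y)}$. The second follows by differentiation. \qed

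\end{document}
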